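# Worst Case Convergence Time of the Distributed Transfer Schedule for Distance Optimal Formation Path Planning, and its Repair

Claude

*Autonomous unpublished manuscript*

*Abstract*— A group of $n$ indistinguishable agents on a connected graph with unit edge lengths can reach any goal formation, along paths of minimum total length, within $n+\ell-1$ time steps. Here $\ell$ is the largest distance between an initial vertex and a goal. The same convergence time was claimed in [1] for a distributed schedule in which an agent rests at its goal until a neighbor asks to switch goals. We show that for suitably chosen distance optimal path sets the claim fails, even up to constant factors. When ties are broken by vertex identities, the worst case over all instances, numberings and such path sets is $\Theta(\ell+n\min\{n,\ell\})$ for $\ell\ge2$. The schedule can take $\Omega(n^2)$ steps on an obstacle-free grid with $\ell=n+2$. When ties are broken uniformly at random, we construct graphs with $\ell=n+2$ on which it takes $\Omega(n^{4/3})$ steps with probability tending to one. Finally, we show that breaking ties in favor of the longest chain of waiting agents restores the bound $n+\ell-1$ for every distance optimal path set.

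## I. INTRODUCTION

Consider $n$ indistinguishable agents that must reach a goal formation on a graph with unit length edges while traveling the least possible total distance. A centralized algorithm of Yu and LaValle [2] does this in $n+\ell-1$ time steps, and some instances need that long. Yu [1] showed that the optimal paths induce an integral ordering of the vertices, and used it to derive a simpler centralized scheduler and a distributed one, the *distributed transfer schedule* [1, Schedule 12]. The latter is stated to converge in $n+\ell-1$ steps as well (formally, in $O(n+\ell-1)$ steps [1, Proposition 13]). Ties may be broken at random or by vertex identities. The conference version [3] announces the same convergence time.

In this paper, we show that the distributed transfer schedule does not have this guarantee, determine its worst case, and repair it. With vertex identities, it can take $\Omega(n^2)$ steps on an obstacle-free grid on which $n+\ell-1=2n+1$ (Theorem 7). Up to a constant factor, this is as slow as moving one agent at a time. We prove a matching upper bound for every tie-breaking rule (Theorem 6 and Corollary 8). Random tie breaking does not rescue the claim: it can take $\Omega(n^{4/3})$ steps, again with $\ell=n+2$ (Theorem 10). We do not know whether this last exponent is tight. The lower bounds use particular optimal path sets, which the claim in [1] covers because it is made for all of them. We then give two independent ways to recover the bound $n+\ell-1$. One changes only the tie-breaking rule (Theorem 12), and the other changes only the choice of paths (Theorem 13).

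The failure comes from a small difference between the two schedulers in [1]. The centralized one switches goals as soon as an agent arrives at a goal that another path still needs. The distributed one lets that agent rest until it is asked to move. A row of resting agents relays a request far ahead within a single time step, so agents that have already passed can block the same waiting agent many times. Our examples do not contradict the bound for the centralized scheduler [1, Theorem 11].

Switching goals on demand has since become a common tool for unlabeled agents [4], [5], [6]. Closest to our setting is TSWAP [4], which accepts arbitrary assignments and has the makespan bound $O(n\cdot\mathrm{diam}(G))$. Its update rule differs from that of [1], and we make no claim about it. Makespan bounds for trees appear in [7]. In packet routing with unbounded queues, Mansour and Patt-Shamir [8] proved that every greedy schedule delivers $n$ packets on shortest paths of length at most $\ell$ within $n+\ell-1$ steps. The slow examples in [9] use paths that are not shortest. In our examples, even the total length is minimum. We know of no earlier lower bound superlinear in $n+\ell$ for the distributed transfer schedule.

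The paper proceeds as follows. Section II states the problem and the schedule. Section III proves the upper bound. Sections IV and V give the lower bounds for deterministic and random tie breaking. Section VI presents the repairs, and Section VII concludes.

## II. FORMATION PATH PLANNING AND THE DISTRIBUTED TRANSFER SCHEDULE

Let $G=(V,E)$ be a finite, connected, undirected, simple graph with shortest path distance $dist$. Let $S$ and $T$ be disjoint sets of $n$ vertices each, the *initial* vertices and the *goals*, and put
$$\ell=\max_{s\in S,\ g\in T} dist(s,g).$$

**Problem 1** *One agent starts on each vertex of $S$. In each time step, every agent stays in place or crosses one edge. No two agents may share a vertex or cross the same edge at the same time. Move the agents so that they occupy $T$.*

A *path set* consists of $n$ paths that join $S$ to $T$ bijectively. It is a *shortest path set* if its total length is minimum. Given a shortest path set $Q$, let $D_Q$ be the directed graph formed by its paths, each oriented toward its goal. This graph is acyclic (see Lemma 3).

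At every moment each agent holds a *route*, a directed path in $D_Q$ from its current vertex to its current goal. Initially the routes are the paths of $Q$. An agent whose route has length zero is *resting*. Any other agent *requests* the second vertex of its route. In these terms, [1, Schedule 12] reads as follows.

**Schedule 2 (Distributed Transfer Schedule [1])** *Each time step has two phases.*

**Switching phase.** *While some agent on a vertex $u$ requests a vertex $v$ occupied by a resting agent, the two switch goals. The agent on $v$ takes over the requester's route from $v$ onward, and the requester receives the route $(u,v)$.*

**Moving phase.** *Every requested vertex selects one of its requesters by a tie-breaking rule. An agent moves if and only if it is selected and the vertex it requests is empty or is vacated in this step.*

As in the path switching subroutine of [1], we take a goal to be handed over together with the remaining path to it. Switches can cascade within one step, because [1] has the awakened agent redo its forward communication. The order of the switches is not specified in [1], and all our results hold for every order.

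Goals are distinct, so neither party to a switch is resting afterward. Hence the switching phase ends. The moving phase is well defined and collision free because $D_Q$ is acyclic. A switch preserves the total length of the routes and a move decreases it by one, so every execution is distance optimal. The *convergence time* is the number of steps until all agents rest.

Two tie-breaking rules are proposed in [1]. Under the *identity rule*, the vertices carry distinct numbers and the requester on the vertex with the smallest number wins. Under the *random rule*, each vertex selects uniformly among its requesters, independently of all other selections.

## III. VERTEX ORDERING AND AN UPPER BOUND

We use the vertex ordering of [1, Theorem 8] in the slightly stronger form given by minimum cost flow duality [10].

**Lemma 3** *A path set $Q$ is a shortest path set if and only if there is a function $h:V\to\mathbb Z$ such that $|h(u)-h(v)|\le1$ for every edge of $G$, and $h(v)=h(u)+1$ whenever a path of $Q$ steps from $u$ to $v$.*

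PROOF. If $h$ exists, every path set has length at least $\sum_{g\in T}h(g)-\sum_{s\in S}h(s)$, and $Q$ attains this value.

Conversely, let $Q$ be shortest and view it as an integer flow. Give every edge of $G$ cost $1$ in both directions. For each arc $(u,v)$ of $D_Q$, add an arc $(v,u)$ of cost $-1$. Pushing one unit around a simple cycle of negative cost would give a cheaper integer flow, and hence a shorter path set. So there is no such cycle. The least cost $h(v)$ of a walk from a fixed vertex to $v$ then has both properties. □

We call $h(v)$ the *level* of $v$ and normalize so that $\min_{s\in S}h(s)=0$. Every goal then has level at most $\ell$, so all vertices of $D_Q$ have levels in $[0,\ell]$.

Call a vertex *filled* from the first time an agent rests on it. Only goals become filled.

**Lemma 4** *A filled vertex is always occupied. If its occupant is not resting, the vertex is requested.*

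PROOF. We show that a filled vertex $v$ is occupied, and that the agent whose goal is $v$ either rests on $v$ or has a route $(u,v)$ of length one. This holds when $v$ becomes filled. A switch at $v$ turns the first alternative into the second.

An agent with route $(u,v)$ takes part in no switch, because it is not resting and no other agent can rest on $v$. It therefore keeps this route until it enters $v$ and rests. Meanwhile $v$ is requested, so some agent enters $v$ whenever it is vacated. □

Let the *value* of a vertex $v$ be $\infty$ if $v$ is filled and $h(v)$ otherwise. Let $N_t(k)$ be the number of occupied vertices of value at least $k$ after $t$ steps. An agent on an unfilled vertex is not resting, so its level is at most $\ell-1$. Thus $N_t(\ell)=n$ implies that all agents stand on goals. The total length of the routes is then zero by Lemma 3, and the schedule has converged.

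After a switching phase, draw an arc from the vertex of each non-resting agent to the vertex it requests. No arc enters the vertex of a resting agent. The arcs therefore form disjoint *request trees*, each directed toward an empty *root*. A *leaf* is a tree vertex that nobody requests. In each tree, the agents that move are exactly those on one path from a leaf to the root, which we call the *moving branch*.

**Lemma 5** *The leaf of a moving branch is unfilled, and $N_{t+1}(k)\ge N_t(k)$ for all $t$ and $k$. The inequality is strict if some moving branch in step $t+1$ has leaf $\lambda$ and root $\rho$ with $h(\lambda)<k\le h(\rho)$.*

PROOF. A leaf holds a non-resting agent and is not requested, so it is unfilled by Lemma 4. Each moving branch changes the set of occupied vertices by removing its leaf, of value $h(\lambda)$, and adding its root, of value at least $h(\rho)>h(\lambda)$. The value of a vertex never decreases. □

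Call a goal a *transit goal* if it has an outgoing arc in $D_Q$. Let $\kappa$ be the largest number of consecutive transit goals on a directed path of $D_Q$. A goal of maximum level is not a transit goal, and transit goals have levels in $[1,\ell-1]$. Hence $\kappa+1\le\min\{n,\ell\}$.

**Theorem 6** *For every shortest path set and every tie-breaking rule, Schedule 2 converges within*
$$\ell+(n-1)(\kappa+1)\ \le\ \ell+(n-1)\min\{n,\ell\}$$
*time steps.*

PROOF. Put $w=\kappa+1$. We prove by induction on $t$ that
$$N_t\big(t-(i-1)w\big)\ge i\qquad\text{for all integers } i\le n. \tag{1}$$
The theorem is the case $i=n$, $t=\ell+(n-1)w$. Inequality (1) is trivial for $i\le0$. It holds for $t=0$ because all initial values are nonnegative.

Assume (1) at time $t$, fix $1\le i\le n$, and let $\theta=t-(i-1)w$. We must show that $N_{t+1}(\theta+1)\ge i$. By Lemma 5 we may assume $N_t(\theta+1)\le i-1$. Applying (1) to $i-1$ then gives
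$$N_t(\theta+1)=i-1. \tag{2}$$
Since $N_t(\theta)\ge i$, some occupied unfilled vertex $x$ has level $\theta$. In step $t+1$ it belongs to a request tree. Let the moving branch of that tree have leaf $\lambda$ and root $\rho$. We have $h(\rho)\ge\theta+1$. If $h(\lambda)\le\theta$, then (2) and Lemma 5 finish the induction step.

Suppose instead that $h(\lambda)>\theta$. Let $j$ be the number of unfilled vertices strictly between $x$ and $\rho$ on the tree path joining them. The other interior vertices of this path are transit goals, and they form at most $j+1$ runs. Therefore $h(\rho)\le\theta+(j+1)w$.

The leaf $\lambda$ is not one of the $j$ unfilled interior vertices, because those are requested. So at least $j+1$ occupied vertices have values in $[\theta+1,\ \theta+(j+1)w)$. By (1), at least $i-j-1$ more have values at least $\theta+(j+1)w$. This gives $N_t(\theta+1)\ge i$, contradicting (2). □

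For $\kappa=0$ no switch ever occurs, and (1) is a form of the invariant used in the proof of [1, Theorem 11]. We show next that the factor $\kappa+1$ cannot be removed.

## IV. A QUADRATIC LOWER BOUND ON GRIDS

We draw grids with the first coordinate increasing to the right and the second increasing upward. Number the vertices in reading order, row by row from the top. Under the identity rule, a request from the left then beats a request from below. This is the only property of the numbering that we use. If requests from below always win instead, reflect the construction in the diagonal.

**Theorem 7** *For all integers $m,B\ge1$, there is an instance on an obstacle-free rectangular grid with*
$$n=3B+4m+1,\qquad \ell=4B+3m+3,$$
*and a shortest path set for it, on which Schedule 2 with the identity rule (in reading order) takes exactly $B(2m+3)+2$ time steps.*

For $m=B=k$ we have $n=7k+1$ and $\ell=n+2$. The schedule takes $2k^2+3k+2$ steps, whereas $n+\ell-1=14k+3$. With 43 agents these numbers are 92 and 87. With 701 agents they are 20302 and 1403.

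```
                            [f2]-> e2 -> exit
                             ^
                [f1]-> e1 -> u2 -> exit
                 ^           ^
    [f0]-> e0 -> u1 -> r1 ->[z6]-> exit
     ^           ^           ^
     u0 -> r0 ->[z3]->[z4]->[z5]
     ^           ^
  -> z0 ->[z1]->[z2]
```

Fig. 1. The staircase for $m=2$. Bracketed vertices are the goals of the residents. The travelers enter at $z_0$.

PROOF. *The instance.* The *staircase* (Fig. 1) has the vertices
$$z_{3i}=(2i,i),\quad u_i=(2i,i+1),\quad f_i=(2i,i+2),\quad e_i=(2i+1,i+2)$$
for $0\le i\le m$, and
$$z_{3i+1}=(2i+1,i),\quad z_{3i+2}=(2i+2,i),\quad r_i=(2i+1,i+1)$$
for $0\le i<m$. The path $z_0z_1\cdots z_{3m}$ is its *spine*, and $z_{3m},u_m,e_m$ are its *ports*. For $0\le i<m$, define the segments
$$X_i=z_{3i}\,z_{3i+1}\,z_{3i+2}\,z_{3i+3}\,u_{i+1},\qquad Y_i=u_i\,r_i\,z_{3i+3},\qquad Z_i=e_i\,u_{i+1}\,f_{i+1}\,e_{i+1}.$$

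There are $4m+1$ *residents*, with goals $z_1,\dots,z_{3m}$ and $f_0,\dots,f_m$, and with paths of length one. The residents bound for $z_{3i+1}$ and $z_{3i+2}$ start directly below their goals. The others start directly to the left of their goals.

There are $3B$ *travelers*. Traveler $j$ starts at $(-j,0)$, and its path first runs right to $z_0$. Travelers $3b-2$, $3b-1$ and $3b$ form *batch* $b$. Their paths continue from $z_0$ as follows, each with $m$ segments:

- traveler $3b-2$ takes $z_0u_0f_0e_0$ and then $Z_0,Z_1,Z_2,\dots$;
- traveler $3b-1$ takes $z_0u_0$ and then $Y_0,X_1,Y_2,X_3,\dots$;
- traveler $3b$ takes $X_0,Y_1,X_2,Y_3,\dots$.

These three paths arrive at the three different ports. Each then runs right along the *exit row* of its port to a goal in column $2m+2+B-b$.

Let $G$ be the full grid on $[-3B,\,2m+B+1]\times[-1,\,m+2]$. All initial vertices and goals are distinct. Every step of every path goes right or up, so Lemma 3 with $h(x,y)=x+y$ shows that we have a shortest path set. The largest distance from an initial vertex to a goal is the one from $(-3B,0)$ to $(2m+B+1,m+2)$, which is $4B+3m+3$.

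*The execution.* In each exit row, earlier batches have farther goals. So agents there never switch or wait, and they never delay an agent leaving a port. We can ignore them until the end.

Call the state *ready for batch $b$* if:

- agents rest on $z_1,\dots,z_{3m}$ and on all $f_i$;
- all $u_i$, $r_i$ and $e_i$ are empty;
- travelers $3b-2,\dots,3B$ stand in order on $z_0$ and the vertices immediately to its left, with their original goals.

In the first time step every resident reaches its goal and the line of travelers advances. The state is then ready for batch 1. We show that a state ready for batch $b$ becomes ready for batch $b+1$ in exactly $2m+3$ steps.

For $0\le i\le m$, let $P_i$ be the following state.

1. For $k<3i$, the agent on $z_k$ has route $(z_k,z_{k+1})$.
2. The agents on $z_{3i}$, $u_i$ and $e_i$ hold what remains of the three paths of batch $b$. If $i<m$, their routes begin with $X_i$, $Y_i$ and $Z_i$, respectively.
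3. Agents rest on all $z_k$ with $k>3i$ and on all $f_k$. The other staircase vertices are empty. The later batches stand in line immediately to the left of $z_0$.

A ready state becomes $P_0$ in two steps. In the first, traveler $3b-2$ moves to $u_0$. In the second, it switches with the agent on $f_0$. That agent moves to $e_0$, and the traveler comes to rest on $f_0$. The line follows in both steps, which brings travelers $3b-1$ and $3b$ to $u_0$ and $z_0$.

For $i<m$, state $P_i$ becomes $P_{i+1}$ in two steps.

*First step.* Three switches pass the route held on $z_{3i}$ to the agent on $z_{3i+3}$. This agent requests $u_{i+1}$ from below. The agent on $e_i$ requests $u_{i+1}$ from the left, wins, and moves there. The agent on $u_i$ moves to $r_i$. No agent on the spine or in the line moves.

*Second step.* The agent on $u_{i+1}$ switches with the agent on $f_{i+1}$. The latter moves to $e_{i+1}$, and the former comes to rest on $f_{i+1}$. The agent on $z_{3i+3}$ moves to $u_{i+1}$, completing $X_i$. The vacated vertex $z_{3i+3}$ is requested from below by the agent on $z_{3i+2}$ and from the left by the agent on $r_i$. The agent on $r_i$ wins and completes $Y_i$. The lower part of the spine and the line again stay in place. Since $X_i$ is followed by $Y_{i+1}$ and $Y_i$ by $X_{i+1}$, the new state is $P_{i+1}$.

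From $P_m$, the three agents on the ports move into the exit rows. In the same step, all other agents on the spine advance and come to rest, and the line advances. The state is now ready for batch $b+1$, after $2+2m+1$ steps. At no point was a resting agent requested by two agents, so the order of switches plays no role.

The routes of batch $b$ thus enter the exit rows at time $1+b(2m+3)$, and the last of them ends $B-b+1$ steps later. The sum is largest for $b=B$, where it equals $B(2m+3)+2$. □

The same staircase settles the worst case for all $n$ and $\ell\ge 2$.

**Corollary 8** *Let $W(n,\ell)$ be the largest convergence time of Schedule 2 with the identity rule, over all instances with at most $n$ agents and all distances from $S$ to $T$ at most $\ell$, all shortest path sets, and all vertex numberings. For $\ell\ge2$,*
$$W(n,\ell)=\Theta\big(\ell+n\min\{n,\ell\}\big).$$

PROOF. Theorem 6 gives the upper bound. One agent on a path gives $W\ge\ell$, and a star with $n$ initial leaves and $n$ goal leaves gives $W\ge n$. These suffice when $\min\{n,\ell\}<16$.

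Otherwise, keep only the staircase, the residents' initial vertices, and the path edges among these vertices. Start each traveler on its own leaf attached to $z_0$, and give it its own goal leaf attached to its port. Lemma 3 again shows that the paths form a shortest path set. Number the travelers' initial leaves in order, and number the spine last.

The travelers then enter $z_0$ in order, and the ties in the staircase are resolved as before. So the schedule takes more than $2mB$ steps. Initial vertices lie within distance 3 of the spine and goals within distance 4, so all distances from $S$ to $T$ are at most $3m+7$.

Take $m=\lfloor\min\{n,\ell\}/8\rfloor$ and $B=\lfloor n/8\rfloor$. Then $3B+4m+1\le n$ and $3m+7\le\ell$, and $2mB\ge n\min\{n,\ell\}/128$. □

The instances in this proof have $\kappa=3m$. For any $B\ge m$ they have $n\le8B$ agents and take more than $n\kappa/12$ steps. The dependence on $\kappa$ in Theorem 6 is therefore also tight up to a constant factor.

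## V. RANDOM TIE BREAKING

The staircase needs the spine to lose every tie, so the random rule calls for a different mechanism. Suppose that a stream of agents arrives at a vertex at the rate of one per step, each through its own edge. Every time the spine wins this vertex, one more agent of the stream is left waiting. The spine's next win thus becomes less likely.

We first analyze this effect in isolation. In the *hub process*, $K$ *runners* arrive at a vertex, one at the beginning of each of the steps $1,\dots,K$, and wait until they are admitted. In addition, one *caller* is always waiting: an admitted caller is replaced at the beginning of the next step. One waiting agent is admitted in each step.

**Lemma 9** *Let $q\ge1$ be an integer. If each admission is uniformly random, then the probability that at least $2q$ callers are admitted before the last runner is at most $(q+1)e^{K/q}(2/3)^q$.*

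PROOF. Suppose that $c$ callers and $r<K$ runners have been admitted. The next step is step $c+r+1$, and $\min\{c+1,K-r\}$ runners are waiting in it.

Disregard the first $q$ callers. Let $C_r$ count the other callers admitted while exactly $r$ runners have been admitted, and put $p_r=\min\{q,K-r\}$. Each such caller competes with at least $p_r$ runners. Conditioned on the history up to the admission of the $r$-th runner, we therefore have $\Pr[C_r\ge y]\le(1+p_r)^{-y}$. Under the same conditioning,
$$\mathbb E\big[(3/2)^{C_r}\big]\le1+\frac12\sum_{y\ge1}\frac{(3/2)^{y-1}}{(1+p_r)^{y}}=1+\frac1{2p_r-1}\le1+\frac1{p_r}.$$
With $C=C_0+\dots+C_{K-1}$, it follows that
$$\mathbb E\big[(3/2)^{C}\big]\le\prod_{j=1}^{K}\Big(1+\frac1{\min\{q,j\}}\Big)\le(q+1)e^{K/q}.$$
The event in the lemma implies $C\ge q$, so Markov's inequality completes the proof. □

The resulting example also defeats the *first come, first served* rule, under which a vertex selects an agent that has been requesting it the longest.

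**Theorem 10** *For every integer $R\ge2$, there is an instance with $n=30R^3-10R^2$ and $\ell=n+2$, and a shortest path set for it, on which Schedule 2 with the random rule takes at least $10R^4\ge n^{4/3}/10$ time steps with probability at least $1-R^2(10R+1)e^{-2R}$. With the first come, first served rule, it always takes at least $10R^4$ steps.*

PROOF. *The instance.* Put $m=20R$, let $k_i=mi(i-1)/2$ for $1\le i\le R$, and let $J=k_R$. Take a spine $z_0z_1\cdots z_J$. Each of $z_1,\dots,z_J$ is the goal of a resident that starts on a leaf attached to it. For $1\le i\le R$, attach a *hub* $u_i$ to $z_{k_i}$.

There are $R^2m$ travelers, which occupy a path of $R^2m$ further vertices leading to $z_0$. In their order on this path, they are divided into $R$ batches, and each batch into groups $1,\dots,R$ of $m$ travelers each.

The path of a traveler in group $i$ runs to $z_0$, follows the spine to $z_{k_i}$, and steps to $u_i$. It then visits $u_{i+1},\dots,u_R$ and ends on a private leaf attached to $u_R$. Between $u_j$ and $u_{j+1}$ it follows a private path of length $jm=k_{j+1}-k_j$, whose interior vertices no other path uses. The graph is the union of all these paths.

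Set $h(z_k)=k$ and $h(u_i)=k_i+1$. This extends to a function that increases by one along every path edge, so Lemma 3 shows that we have a shortest path set. There are $n=R^2m+J=30R^3-10R^2$ agents. The largest distance from $S$ to $T$ is that from the last traveler to a leaf at $u_R$, which is $n+2$.

*The execution.* After the first step, the residents rest and the first traveler stands on $z_0$. From then on, ties occur only at hubs. An agent on a hub always leaves in the next step, since its next vertex is private. Hence a hub admits one agent in every step in which it is requested.

When a traveler of group $i$ stands on $z_0$, its route passes by switches to the agent on $z_{k_i}$, which requests $u_i$. When this agent is admitted, the agents behind it on the spine advance and rest, and the next traveler enters $z_0$. Thus group $i$ supplies $m$ successive callers at $u_i$.

The *phase* of a group begins when its first traveler stands on $z_0$ and ends when its last caller is admitted. The runners of the phase of group $i$ are the agents holding the $K=(i-1)m$ routes of the earlier groups in the same batch. Call the phase *good* if all its runners enter $u_i$ before it ends. The phase of group 1 is always good.

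We claim that if all earlier phases are good, then the current phase follows the hub process until its $m$-th caller is admitted. This is clear for group 1. If the claim holds for group $i<R$ and its phase is good, that phase lasts exactly $K+m=im$ steps, and one route enters $u_i$ in each of them. The private paths from $u_i$ to $u_{i+1}$ also have length $im$. So the route that enters $u_i$ in step $s$ of this phase first requests $u_{i+1}$ in step $s$ of the next phase. The claim follows by induction.

If all $R^2$ phases are good, the execution lasts at least
$$R\sum_{i=1}^R im=10R^3(R+1)\ge10R^4$$
steps. Since $n\le30R^3$ and $30^{4/3}<100$, we have $10R^4\ge n^{4/3}/10$.

For the random rule, apply Lemma 9 with $q=10R$ and $K\le20R^2$. Given that the earlier phases are good, a phase fails to be good with probability at most
$$(10R+1)e^{2R}(2/3)^{10R}\le(10R+1)e^{-2R}.$$
A union bound over the phases proves the first statement.

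For first come, first served, suppose the $c$-th caller is admitted after $r$ runners. Then $\min\{c,K-r\}$ runners are left waiting, and all of them precede the next caller. Since $1+2+\dots+(m-1)\ge K$, all runners precede the $m$-th caller. So every phase is good. □

## VI. RESTORING THE CONVERGENCE TIME GUARANTEE

In both constructions, a long chain of requests repeatedly loses to a single agent. The agents can prevent this with one counter each.

**Schedule 11 (Longest Chain First)** *Run Schedule 2 with the following tie-breaking rule. After the switching phase, each non-resting agent computes its* depth. *The depth is 1 if nobody requests the agent's vertex. Otherwise it is 1 plus the largest depth of an agent that does. Every requested vertex selects a requester of largest depth, with remaining ties broken arbitrarily.*

The depths are computed in one extra pass from the leaves of the request trees to their roots. Each agent reports one integer, at most $n$, to the occupant of the vertex it requests, or to its competitors if that vertex is empty. Messages therefore still have range two, as in [1]. The agents need not know $h$.

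**Theorem 12** *For every shortest path set, Schedule 11 is distance optimal and converges within $n+\ell-1$ time steps.*

PROOF. Distance optimality holds for every tie-breaking rule. Under the new rule, the moving branch of each request tree is a longest path in that tree. Every arc raises the level by exactly one, so the leaf of this branch has the lowest level in the tree.

Now repeat the induction for (1) with $w=1$. The vertex $x$ of level $\theta$ lies in the same tree as $\lambda$, so $h(\lambda)\le\theta$ always holds. The other case, which is the only one that used $w=\kappa+1$, cannot occur. Hence $N_{n+\ell-1}(\ell)=n$. □

By [2, Theorem 8], no schedule has a better general guarantee in terms of $n$ and $\ell$.

Alternatively, the agents' protocol can be left unchanged and the repair made in the centralized planning step. Both of our constructions use routes that separate and meet again, and this turns out to be necessary. As in [8], the proof charges each delay to a different agent.

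**Theorem 13** *Suppose that $D_Q$ has at most one directed path between any two vertices. Then Schedule 2 converges within $n+\ell-1$ time steps under every tie-breaking rule. Every instance has a shortest path set with this property.*

PROOF. Put a marker on each initial vertex. When a branch moves, advance each marker on it to the next vertex of the branch that was unfilled before the step. Then discard the markers on newly filled vertices. The leaf and the root of a moving branch are unfilled by Lemmas 4 and 5. So the markers always lie exactly on the occupied unfilled vertices, one on each.

Follow the marker that starts at $s$, and let $U$ be the set of vertices reachable from $s$ in $D_Q$. The marker stays in $U$. Consider a step in which it does not advance. Its vertex then lies in a request tree but off the moving branch. Its path to the root first meets that branch at some vertex $v$, through an arc $(u,v)$ with $u\in U$.

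Since $v$ is requested, it is not the leaf, and the branch enters it through another arc $(u',v)$. If $u'$ were in $U$, there would be two directed paths from $s$ to $v$. So an agent enters $U$ from outside in this step. Agents never leave $U$, and one of them starts there. The marker therefore stands still in at most $n-1$ steps.

A surviving marker has level at most $\ell-1$, so it has advanced at most $\ell-1$ times. Hence no marker survives $n+\ell-1$ steps, which proves the first statement.

The second statement is the standard existence of a cycle-free optimal flow [10]. View $Q$ as an integer flow, and suppose its edges contain an undirected cycle. By Lemma 3, the cycle has equally many forward and backward arcs. Increase the flow on the former and decrease it on the latter until some arc becomes empty. Repeat until the support is a forest. The resulting flow decomposes into a path set, which is shortest by Lemma 3. □

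## VII. CONCLUSION AND FUTURE WORK

We showed that the distributed transfer schedule of [1] does not inherit the convergence time of its centralized counterpart under either of the proposed tie-breaking rules. With vertex identities, its worst case is $\Theta(\ell+n\min\{n,\ell\})$ for $\ell\ge2$, and quadratic time already occurs on obstacle-free grids. The loss is controlled by the longest run of goals through which the paths pass. The vertex ordering nevertheless supports a distributed schedule with the tight bound $n+\ell-1$, provided that ties favor the longest chain of requests or that the paths form a forest.

Two questions remain open. For the random rule with $\ell=\Theta(n)$, our bounds place the worst case expected convergence time between $\Omega(n^{4/3})$ and $O(n^2)$, and we do not know the true exponent. Our example for that rule also uses vertices of large degree, so it remains to be seen whether random tie breaking can take time superlinear in $n+\ell$ on grids.
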